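\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\mE{\mathrm{E}}
\def\mD{\mathrm{Var}}
\def\eps{\varepsilon}
\def\cA{\mathcal{A}}
\def\cR{\mathcal{R}}

\title{Sharp lower bounds for batch processing in the two-armed bandit with additive log-concave noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a two-armed bandit whose incomes are unknown means, with bounded difference, plus a noise with known log-concave density and variance $D$. The $N$ data items are processed in batches of fixed size $M$, and only the cumulative income of a batch is observed. We find the exact asymptotics of the minimax risk for every $M$. For $M\ge3$ the risk is asymptotically at least $(1-2/M)^{1/2}$ times the Gaussian one, and for $M=2$ at least $(\ln N)^{-1/2}$ times the Gaussian one. Both bounds are attained exactly for exponential noise and its reflection. With exponential noise and $M=1$ the risk stays bounded. Hence batch processing, which is asymptotically free for exponential incomes with unknown scale, multiplies the risk by a factor of order $N^{1/2}$ if the shift is unknown instead and $M\ge3$. The main tool is a sharp inequality: among log-concave laws with given variance, the exponential law maximizes the Fisher information of a sum of $M$ independent copies, for each $M\ge3$.
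\end{abstract}

\section{Introduction}\label{intro}

Suppose that $N$ data items have to be processed by one of two actions, as in the classical two-armed bandit problem \cite{BF}. An item processed by action $\ell\in\{1,2\}$ brings the income
\begin{gather}\label{a1}
\xi=m_\ell+Z .
\end{gather}
The parameter $\theta=(m_1,m_2)$ is unknown. The noises $Z$ of different items are independent and have a known log-concave density $f$ with mean $0$ and variance $D$. The noise is called \emph{exponential} if $Z=D^{1/2}(\zeta-1)$, where $\zeta$ has density $e^{-x}$, $x>0$. It is called \emph{reflected exponential} if $-Z$ is exponential.

Batch processing is understood as in \cite{Koln18}. The items are divided into $n=N/M$ batches of size $M$, and one action is applied to the whole batch. A strategy $\sigma$ selects this action, possibly at random, from the previous actions and the \emph{cumulative} incomes of the previous batches. The case $M=1$ is one-by-one processing. If $n_\ell$ batches are given to action $\ell$, the regret equals
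\begin{gather}\label{a2}
L_{N,M}(\sigma,\theta)=M\,\mE_{\sigma,\theta}\big((m_2-m_1)^+n_1+(m_1-m_2)^+n_2\big).
\end{gather}
The Bayesian risk for a prior $\mu$ and the minimax risk are
\begin{gather}\label{a3}
R_{N,M}(\mu)=\inf_\sigma\int L_{N,M}(\sigma,\theta)\,\mu(d\theta),\qquad
R^*_{N,M}=\inf_\sigma\sup_{|m_1-m_2|\le C}L_{N,M}(\sigma,\theta).
\end{gather}
Throughout, $f$, $C>0$ and $M$ are fixed, and $N\to\infty$ along multiples of $M$. For Gaussian noise $R^*_{N,M}\sim r(DN)^{1/2}$ with an absolute constant $r$, which is numerically close to $0.637$ (see \cite{Koln18}).

Kolnogorov and Grunev \cite{KG} considered incomes $m_\ell\zeta$ with close means. They arrived at the same limiting equation as for Gaussian incomes and concluded that batch processing is asymptotically free. We ask how far the two parts of this conclusion extend. How much below the Gaussian value can the risk of batch processing be? And how much can be lost against one-by-one processing?

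For regular parametric families the limiting bandit is Gaussian and is determined by the Fisher information; see Adusumilli \cite{Adu} and also \cite{HP}. (Batches in which every single income is seen form a different problem \cite{PRCS}.) So the first question leads to the Fisher information $J_M$ of a sum of $M$ noises. Bounds $MDJ_M\le1+O(1/M)$, with constants depending on $J_1$ and on the Poincar\'e constant, are given in \cite{ABBN,JB}. Bobkov, Chistyakov and G\"otze \cite{BCG} expand $J_M$ as $M\to\infty$, note that $J_2$ may be infinite, and bound $J_3$ through the total variation of $f$. For exponential noise their bound is $6/D$, whereas $J_3=1/D$. These results do not determine the largest $J_M$ for a given $M$. The nearest extremal result is that of Melbourne, Nayar and Roberto \cite{MNR}: the exponential law minimizes the entropy of one log-concave variable with given variance.

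We proceed as follows. Section~\ref{stein} compares the Stein kernel of the noise with an exponential variable. In Section~\ref{info} this gives the sharp inequality $J_M\le1/((M-2)D)$ for $M\ge3$. Section~\ref{lim} describes the limit for close distributions, including the non-regular case $M=2$. In Section~\ref{minimax} we find the asymptotics of the minimax risk and obtain, for every log-concave noise,
\begin{gather}\label{a4}
R^*_{N,M}\ge(1+o(1))\times
\begin{cases}
D^{1/2},& M=1,\\
r\,(DN/\ln N)^{1/2},& M=2,\\
r\,\big((1-2/M)DN\big)^{1/2},& M\ge3.
\end{cases}
\end{gather}
Exponential noise attains the last two bounds, and it attains the first in the limit $C\to0$. Section~\ref{comp} gives the Bayesian form of the last bound and returns to the model of \cite{KG}. In a family of exponential models that joins the unknown scale to the unknown shift, that model turns out to be the only one in which batches of size $M\ge3$ are free.

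\section{Stein kernel}\label{stein}

Let $(a,b)$ be the interior of the support of $f$, and let $F$ be the distribution function. On $(a,b)$ we write $f=e^{-U}$, where $U$ is convex with right derivative $U'$. We use the following standard facts \cite{SW}. A log-concave density is bounded and unimodal, its tails decrease at least exponentially, and its survival function is log-concave. Log-concavity is preserved by convolution. The letter $c$ denotes positive constants that may change from line to line.

The Stein kernel $\tau$ is defined on $(a,b)$ by
\begin{gather*}
h(x)=\int_x^b yf(y)\,dy,\qquad \tau=h/f .
\end{gather*}
It is positive and locally Lipschitz, and we take $\tau'=\tau U'-x$ as the version of its derivative. Moreover,
\begin{gather}\label{b1}
\tau(x)+|\tau'(x)|\le c(1+|x|),\qquad \tau\to0\ \text{ at every finite end of }(a,b).
\end{gather}
By symmetry it is enough to check this near $b$. For $x\ge0$, convexity gives
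$\tau(x)\le\int_0^{b-x}(x+y)e^{-U'(x)y}dy$ and $U'(x)\ge U'(0)$.
If $b<\infty$, it follows that $\tau\le c(b-x)$ and $-\tau|U'(0)|\le\tau U'\le b$. If $b=\infty$, then $U'\ge c>0$ for large $x$, and there $\tau\le x/U'+1/(U')^2$. This proves \eqref{b1}.

Since $h'=-xf$, integration by parts gives
\begin{gather}\label{b2}
\mE\,Zu(Z)=\mE\,\tau(Z)u'(Z)
\end{gather}
for locally Lipschitz $u$ such that $u$ and $u'$ are bounded by a polynomial. Under expectation and probability signs we write $\tau,\tau'$ for $\tau(Z),\tau'(Z)$. By \eqref{b2}, $\mE\tau=D$. Put $\Lambda(s)=\mE e^{-s\tau}$.

\begin{lemma}\label{L1}
For all $t>0$ and $s>0$,
\begin{gather}
\label{b3}\mE(\tau-t)^+\le D\Pr(\tau>t),\\
\label{b4}\Lambda(s)\le(1+sD)^{-1},\\
\label{b5}s^2\,\mE\big(\tau(\tau')^2e^{-s\tau}\big)\le1-\Lambda(s)+s\Lambda'(s).
\end{gather}
\end{lemma}

In reliability terms, \eqref{b3} says that $\tau(Z)$ is ``new better than used in expectation'', and the passage to \eqref{b4} is classical \cite{BP}. The differential inequality behind \eqref{b5} is a one-dimensional form of the one used by Klartag \cite{Kl} for moment maps. Their connection with Stein kernels is due to Fathi \cite{Fa}.

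\begin{proof}
We first recall why conditioning a log-concave variable on an interval does not increase its variance (cf.\ \cite{Bu}). If $Y\ge0$ is log-concave, then $\Pr(Y>x+y)\le\Pr(Y>x)\Pr(Y>y)$ for $x,y\ge0$. Integrating in $x$ and $y$ we get $\mD\,Y\le(\mE Y)^2$. Apply this to $\beta-Z$ given $Z<\beta$. For $V(\beta)=\mD(Z\mid Z<\beta)$ we obtain
\begin{gather*}
V'(\beta)=\frac{f(\beta)}{F(\beta)}\Big(\big(\beta-\mE(Z\mid Z<\beta)\big)^2-V(\beta)\Big)\ge0 .
\end{gather*}
So $V(\beta)\le D$. The same argument, applied to the reflection of the truncated law, handles the other end of the interval.

Let $(\alpha,\beta)$ be a component of the open set $\{\tau>t\}$. Let $p$ be its probability, and let $\bar x$ and $V\le D$ be the conditional mean and variance of $Z$ on it. By \eqref{b1}, each of its ends is either infinite or a point of $(a,b)$ where $h=tf$. Boundary terms at infinite ends vanish. Hence
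\begin{gather*}
\int_\alpha^\beta\tau f\,dx=\big[(x-\bar x)h\big]_\alpha^\beta+\int_\alpha^\beta(x-\bar x)xf\,dx
=t\big[(x-\bar x)f\big]_\alpha^\beta+pV .
\end{gather*}
Since $U'$ is nondecreasing,
\begin{gather}\label{b6}
\big[(x-\bar x)f\big]_\alpha^\beta=p-\int_\alpha^\beta(x-\bar x)\big(U'(x)-U'(\bar x)\big)f\,dx\le p .
\end{gather}
Thus $\int_\alpha^\beta(\tau-t)f\,dx\le pD$, and summation over the components gives \eqref{b3}.

For $G(t)=\mE(\tau-t)^+$, inequality \eqref{b3} reads $G\le-DG'$ almost everywhere. As $G(0)=D$, we get $G(t)\le De^{-t/D}$. Taylor's formula with integral remainder now gives
\begin{gather*}
\Lambda(s)=1-sD+s^2\int_0^\infty e^{-st}G(t)\,dt\le1-sD+\frac{s^2D^2}{1+sD}=\frac1{1+sD}.
\end{gather*}

To prove \eqref{b5}, put $w=f\tau'=hU'-xf$. This function has locally bounded variation on $(a,b)$, and as measures
\begin{gather*}
dw=h\,dU'-f\,dx\ge-f\,dx .
\end{gather*}
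Let $\Phi(t)=\int_0^tye^{-sy}dy=s^{-2}(1-e^{-st}-ste^{-st})$. By \eqref{b1}, $\Phi(\tau)w\to0$ at both ends of $(a,b)$. Integrating by parts on compact subintervals and passing to the limit, we obtain
\begin{gather*}
\mE\big(\tau(\tau')^2e^{-s\tau}\big)=\int_a^bw\,d\Phi(\tau)\le\mE\,\Phi(\tau),
\end{gather*}
which is \eqref{b5}.
\end{proof}

Batches of one and two items are governed by the values of $f$ at the ends of its support. Put
\begin{gather*}
\kappa=f(a+)^2+f(b-)^2 .
\end{gather*}

\begin{lemma}\label{L2}
We have $\kappa\le1/D$, with equality if and only if the noise is exponential or reflected exponential.
\end{lemma}

\begin{proof}
Terms that belong to infinite ends are read as zero. The identity in \eqref{b6}, taken on the whole of $(a,b)$, is
\begin{gather}\label{b7}
|a|f(a+)+bf(b-)=1-\mE\,Z\big(U'(Z)-U'(0)\big)\le1 .
\end{gather}
If $f(a+)>0$, then $\tau(x)\sim|a|(x-a)$ as $x\downarrow a$, and similarly at $b$. By \eqref{b3}, $\Pr(\tau\le t)\le1-G(t)/D\le t/D$. Therefore
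\begin{gather*}
\kappa\le\frac{f(a+)}{|a|}+\frac{f(b-)}{b}\le\liminf_{t\downarrow0}\frac{\Pr(\tau\le t)}{t}\le\frac1D .
\end{gather*}
If $\kappa=1/D$, then after a reflection we may assume $f(a+)>0$, and equality forces $|a|f(a+)=1$. By \eqref{b7}, $U'$ is constant and $f(b-)=0$. So the noise is exponential. The converse is immediate.
\end{proof}

\section{Information in a batch}\label{info}

Let $S$ be a sum of at least two independent log-concave variables. Its density $g$ is Lipschitz, being the convolution of a bounded function with a function of bounded variation. Its Fisher information is $J(S)=\int_{g>0}(g')^2/g\,dx$. The Cram\'er--Rao inequality states that $J(S)\ge1/\mD\,S$. We prove a reverse inequality, in which the summands need not have the same law.

\begin{theorem}\label{T1}
Let $Z_1,\dots,Z_M$ be independent and have log-concave densities with variances $d_1,\dots,d_M$. Put $S=\sum Z_i$, $V=\sum d_i$ and $d=\max d_i$. If $V>2d$, then
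\begin{gather}\label{c1}
J(S)\le\frac1{V-2d}.
\end{gather}
In particular, for $M\ge3$ the quantity $D_M=(MJ_M)^{-1}$ satisfies
\begin{gather}\label{c2}
(1-2/M)\,D\le D_M\le D .
\end{gather}
The left inequality in \eqref{c2} is an equality if and only if the noise is exponential or reflected exponential.
\end{theorem}

\begin{proof}
We may assume that $\mE Z_i=0$. Let $\tau_i$ and $\Lambda_i$ correspond to $Z_i$, and put
\begin{gather*}
T=\sum_i\tau_i,\qquad W=\sum_i\tau_i\tau_i',\qquad \cA u=\sum_i\tau_i\,\frac{\partial u}{\partial z_i}.
\end{gather*}
Then $\cA S=T$ and $\cA T=W$. Applying \eqref{b2} in each coordinate, we have $\mE\,Su=\mE\,\cA u$. We take
\begin{gather*}
u=(T+\eta)^{-1},\qquad \psi=Su-\cA u,\qquad \eta>0 .
\end{gather*}
This is a regularized form of the representation of the score used by Dung \cite{Dung}. For smooth compactly supported $\varphi$, the bounds \eqref{b1} allow us to apply the last identity to $u\varphi(S)$ and to $Su^2$. This gives
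\begin{gather*}
\mE\,\psi\varphi(S)=\mE\,Tu\,\varphi'(S),\qquad
\mE\,S^2u^2=\mE\,Tu^2+2\,\mE\,Su\,\cA u .
\end{gather*}
By the second equality,
\begin{gather*}
\mE\psi^2=\mE\,Tu^2+\mE(\cA u)^2\le Q,\qquad\text{where}\quad Q=\mE\,T^{-1}+\mE\,W^2T^{-4}.
\end{gather*}
Letting $\eta\downarrow0$ in the first equality, we get $(\int\varphi g'dx)^2\le Q\int\varphi^2g\,dx$. By duality in $L^2(g)$, $J(S)\le Q$.

It remains to estimate $Q$. By the Cauchy--Schwarz inequality,
\begin{gather}\label{c3}
W^2\le T\sum_i\tau_i(\tau_i')^2 .
\end{gather}
Write $T^{-1}=\int_0^\infty e^{-sT}ds$ and $T^{-3}=\frac12\int_0^\infty s^2e^{-sT}ds$, and put $P=\prod_i\Lambda_i$. Independence and \eqref{b5} give
\begin{gather*}
Q\le\int_0^\infty P\,ds+\frac12\int_0^\infty\sum_i\big(1-\Lambda_i+s\Lambda_i'\big)\prod_{j\ne i}\Lambda_j\,ds .
\end{gather*}
The condition $V>2d$ implies $M\ge3$, so the integrals converge and $sP\to0$ as $s\to\infty$, by \eqref{b4}. The terms with $\Lambda_i'$ add up to $sP'$, and $\int_0^\infty sP'ds=-\int_0^\infty P\,ds$. Therefore
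\begin{gather}\label{c4}
Q\le\frac12\int_0^\infty\Big(\prod_i\Lambda_i+\sum_i(1-\Lambda_i)\prod_{j\ne i}\Lambda_j\Big)ds .
\end{gather}
The integrand is the probability that at most one of $M$ independent events with probabilities $1-\Lambda_i$ occurs. Hence it is nondecreasing in each $\Lambda_i$, and we may substitute \eqref{b4}. By concavity, $\ln(1+sd_i)\ge(d_i/d)\ln(1+sd)$. Thus
\begin{gather*}
Q\le\frac12\int_0^\infty\frac{1+sV}{\prod_i(1+sd_i)}\,ds
\le\frac12\int_0^\infty\frac{1+sV}{(1+sd)^{V/d}}\,ds=\frac1{V-2d}.
\end{gather*}
This proves \eqref{c1} and, together with the Cram\'er--Rao inequality, \eqref{c2}.

Suppose that the summands have the same law and that \eqref{c1} is an equality. The integrand in \eqref{c4} is then $M\Lambda^{M-1}-(M-1)\Lambda^M$, which is strictly increasing in $\Lambda\in[0,1]$. So $\Lambda(s)=(1+sD)^{-1}$, that is, $\tau(Z)$ has the law of $D\zeta$. Equality in \eqref{c3} means that $\tau'(Z_1)=\tau'(Z_2)$ almost surely. By independence $\tau'$ is constant almost everywhere. Thus $\tau$ is a nonconstant affine function, and $Z$ is exponential or reflected exponential.

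Conversely, let $\Gamma$ be a sum of $M$ independent copies of $\zeta$. Then $\mE\,\Gamma^{-1}=1/(M-1)$ and $\mE\,\Gamma^{-2}=1/((M-1)(M-2))$, whence
\begin{gather}\label{c5}
J(\Gamma)=\mE\Big(1-\frac{M-1}{\Gamma}\Big)^2=\frac1{M-2}.
\end{gather}
After rescaling, this is the required equality.
\end{proof}

Log-concavity cannot be omitted. Indeed, $\max g\le J(S)^{1/2}$, so $J_M$ is unbounded over smooth laws of variance $D$ that approach a two-point law.

\section{A limiting description}\label{lim}

Consider an auxiliary bandit with $n$ steps, in which action $\ell$ produces an observation with density $p_{n,v_\ell}$. Its normalized regret is
\begin{gather*}
l_n(\sigma;v_1,v_2)=n^{-1}\mE\big((v_2-v_1)^+n_1+(v_1-v_2)^+n_2\big).
\end{gather*}
Let $\|\cdot\|$ be the norm of $L^2(dx)$. We say that the densities $p_{n,v}$ have \emph{limiting variance} $\lambda\in(0,\infty)$ if there are functions $\psi_n$ such that, for all $\eta,A>0$,
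\begin{gather}
\label{d1}\mE\psi_n=0,\qquad n\mE\psi_n^2\to1/\lambda,\qquad n\mE\big(\psi_n^2;\,|\psi_n|>\eta\big)\to0,\\
\label{d2}\sup_{|v|\le A}n\big\|\sqrt{p_{n,v}}-\sqrt{p_{n,0}}\,(1+v\psi_n/2)\big\|^2\to0 .
\end{gather}
The expectations in \eqref{d1} refer to $p_{n,0}$.

The basic example is a \emph{regular} family $p_w$, for which $\sqrt{p_w}$ is differentiable in $L^2$ at $w=0$, with Fisher information $I>0$. Then $p_{n,v}=p_{sv/\sqrt n}$ has limiting variance $1/(s^2I)$, and $\psi_n$ is $sn^{-1/2}$ times the score. In particular, the normal laws $\mathcal N(vn^{-1/2},\lambda)$ have limiting variance $\lambda$. For regular families the next lemma is of the same kind as the results of \cite{Adu,HP}. We give a proof because batches of two items need the more general assumptions.

\begin{lemma}\label{L3}
Let $p_{n,v}$ have limiting variance $\lambda$. For every compactly supported prior $\rho$ and every $A>0$, the limits
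\begin{gather*}
r_\lambda(\rho)=\lim_{n\to\infty}\inf_\sigma\int l_n\,d\rho,\qquad
r^*_\lambda(A)=\lim_{n\to\infty}\inf_\sigma\sup_{|v_1|,|v_2|\le A}l_n
\end{gather*}
exist. They depend on the densities only through $\lambda$ and are nondecreasing in $\lambda$.
\end{lemma}

\begin{proof}
Let $\cR_n$ be either of the two risks, with all parameters in $[-A,A]$. Fix an integer $K$, and call $k=\lfloor n/K\rfloor$ observations of one action a block. Let $\cR_{n,K}$ be the normalized risk of the $K$-step bandit whose observations are blocks. Let $\cR_K^G$ be that of the $K$-step bandit with observations $\mathcal N(v_\ell,\lambda K)$.

First we expand the likelihood ratio of a block, as in \cite[Theorem~7.2]{vdV}. Let $Y_i$ be the value of $2(\sqrt{p_{n,v}/p_{n,0}}-1)$ at the $i$-th observation, and let $\Psi$ be the sum of the values of $\psi_n$ over the block. Under $p_{n,0}$, conditions \eqref{d1} and \eqref{d2} give
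\begin{gather*}
k\,\mE(Y_1-v\psi_n)^2\to0,\qquad
k\,\mE Y_1=-k\|\sqrt{p_{n,v}}-\sqrt{p_{n,0}}\|^2\to-\frac{v^2}{4\lambda K}.
\end{gather*}
So $\sum Y_i=v\Psi-v^2/(4\lambda K)+o_P(1)$. By the Lindeberg condition in \eqref{d1}, $\Psi$ converges in law to $\mathcal N(0,1/(\lambda K))$, while $\sum Y_i^2\to v^2/(\lambda K)$ and $\max|Y_i|\to0$ in probability. The logarithm of the likelihood ratio is therefore
\begin{gather*}
2\sum\ln(1+Y_i/2)=v\Psi-\frac{v^2}{2\lambda K}+o_P(1).
\end{gather*}
Its finite-dimensional distributions converge to those for one observation $\mathcal N(v,\lambda K)$.

We use the following theorem of Le Cam \cite{LY}. Suppose that the parameter set is finite, and that under one parameter value the likelihood ratios with respect to it converge jointly in law to those of an experiment with mutually absolutely continuous measures. Then there are Markov kernels to that experiment and back, not depending on the parameter, whose errors in total variation tend to zero.

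Apply it to a finite $\eta$-net of $[-A,A]$ containing $0$. If $|v-v'|\le\eta$, the total variation distance between the laws of a block is at most
$\sqrt k\,\|\sqrt{p_{n,v}}-\sqrt{p_{n,v'}}\|\le\eta/(2\sqrt\lambda)+o(1)$,
uniformly in $v,v'$. The same bound holds for the normal laws. Since $\eta$ is arbitrary, there are kernels whose errors tend to zero uniformly on $[-A,A]$. Applying them to each of the $K$ observations, we transfer strategies in both directions with a uniform error $o(1)$ in the normalized regret. Hence $\cR_{n,K}\to\cR^G_K$.

A block strategy, completed arbitrarily in the last $n-Kk$ steps, is an $n$-step strategy. So $\cR_n\le\cR_{n,K}+o(1)$. Conversely, an $n$-step strategy can be simulated with blocks. Keep a stock of unread observations for each action, order a new block whenever the simulated strategy calls an action with an empty stock, and stop after $K$ blocks. Action $\ell$ receives at most $n_\ell/k+1$ blocks, where $n_\ell$ is its count in the complete run of the simulated strategy. Thus $\cR_{n,K}\le\cR_n+2A/K+o(1)$.

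All limit points of $\cR_n$ therefore lie in $[\cR^G_K-2A/K,\cR^G_K]$, for every $K$. So $\lim\cR_n$ exists and equals $\lim_K\cR^G_K$. Monotonicity in $\lambda$ holds because a strategy may add independent normal noise to its observations.
\end{proof}

We return to model \eqref{a1}. Let $g$ be the density of the total noise of a batch. Put
\begin{gather*}
\nabla_xq=q(\cdot-x)-q,\qquad H(x)=\|\nabla_x\sqrt g\|,\qquad
\delta_n=\begin{cases}(nJ_M)^{-1/2},&M\ge3,\\ (\tfrac12\kappa\,n\ln n)^{-1/2},&M=2,\ \kappa>0.\end{cases}
\end{gather*}

\begin{lemma}\label{L4}
In both cases the densities $g(\cdot-\delta_nv)$ have limiting variance $1$. As $x\to0$,
\begin{gather}\label{d3}
H(x)^2=\begin{cases}(J_M/4+o(1))\,x^2,&M\ge3,\\ (\kappa/4+o(1))\,x^2\ln(1/|x|),&M=2,\ \kappa\ge0.\end{cases}
\end{gather}
\end{lemma}

For $M=2$ this is the behaviour known for densities that vanish linearly at an end point \cite{Wood}. The proof below needs no smoothness beyond log-concavity of $f$.

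\begin{proof}
Let $M\ge3$. By Theorem~\ref{T1}, $\sqrt g$ has a weak derivative in $L^2$ with squared norm $J_M/4$. So the shifts of $g$ form a regular family, and both assertions follow.

Let $M=2$. The derivative of $f$ on the line is a finite signed measure $df$, and $g'(x)=\int f(x-y)\,df(y)$. Thus $g'$ is bounded and has bounded variation. Also,
\begin{gather*}
g'(x)\to f(a+)^2\ \text{ as }x\downarrow2a,\qquad g'(x)\to-f(b-)^2\ \text{ as }x\uparrow2b .
\end{gather*}
At a finite end only the atom of $df$ at that end contributes to the limit. At an infinite end the limit is zero by dominated convergence.

Put $I(\eps)=\int_{g>\eps}(g')^2/g\,dx$. On each monotone branch of $g$ the substitution $y=g(x)$ turns this integral into $\int|g'|\,dy/y$. Hence
\begin{gather}\label{d4}
I(\eps)=(\kappa+o(1))\ln(1/\eps)\quad(\eps\downarrow0),\qquad
I(\eps')-I(\eps)\le c\ln(\eps/\eps')\quad(\eps'\le\eps).
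\end{gather}
Let $q_\eps=(\sqrt g-\sqrt\eps)^+$. Then $q'_\eps=g'\mathbf 1_{\{g>\eps\}}/(2\sqrt g)$ and $\|q_\eps'\|^2=I(\eps)/4$. Since $g$ is unimodal, both $\sup|q'_\eps|$ and the total variation of $q_\eps'$ are at most $c\eps^{-1/2}$. For $0<|x|\le\eps$ we decompose
\begin{gather*}
\sqrt g=q_\eps+(q_{|x|}-q_\eps)+\sqrt{\min(g,|x|)} .
\end{gather*}
For any function $q$, the integral of $|\nabla_yq|$ is at most $|y|$ times the total variation of $q$. So the three terms satisfy
\begin{gather*}
\|\nabla_xq_\eps+xq'_\eps\|^2\le x^2\sup_{|y|\le|x|}\|\nabla_yq'_\eps\|^2\le c|x|^3/\eps\le cx^2,\\
\|\nabla_x(q_{|x|}-q_\eps)\|^2\le x^2\big(I(|x|)-I(\eps)\big)/4\le cx^2\ln(\eps/|x|),\\
\big\|\nabla_x\sqrt{\min(g,|x|)}\big\|^2\le\int\big|\nabla_x\min(g,|x|)\big|\le2x^2 .
\end{gather*}
Consequently,
\begin{gather}\label{d5}
\|\nabla_x\sqrt g+xq'_\eps\|^2\le cx^2\big(1+\ln(\eps/|x|)\big).
\end{gather}
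Taking $\eps=|x|$ and using \eqref{d4}, we obtain \eqref{d3}.

If $\kappa>0$, take $\eps=n^{-1/2}$ and $\psi_n=-\delta_n(g'/g)\mathbf 1_{\{g>\eps\}}$. Then $\mE\psi_n=0$, since $g$ has equal values at the ends of the interval $\{g>\eps\}$. Further, $n\mE\psi_n^2=n\delta_n^2I(\eps)\to1$ and $\sup|\psi_n|\le c\delta_n/\eps\to0$. This gives \eqref{d1}. The right side of \eqref{d5} increases with $|x|$ on $(0,\eps]$. So the supremum in \eqref{d2} is $O(\ln\ln n/\ln n)$.
\end{proof}

\section{Minimax risk}\label{minimax}

Define $r=\sup_Ar_1^*(A)$. The next theorem, applied to Gaussian noise, shows that this is the constant of Section~\ref{intro}. We use the conventions $1/0=\infty$ and $F(-\infty)=0$.

\begin{theorem}\label{T2}
We have $0<r<\infty$. For every log-concave noise with variance $D$ and every $C>0$ the following holds.
\begin{enumerate}
\item[(i)] For every $M\ge3$,
\begin{gather*}
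\lim_{N\to\infty}N^{-1/2}R^*_{N,M}=rD_M^{1/2}\ge r\big((1-2/M)D\big)^{1/2}.
\end{gather*}
\item[(ii)] For batches of two items,
\begin{gather*}
\lim_{N\to\infty}(N/\ln N)^{-1/2}R^*_{N,2}=r\kappa^{-1/2}\ge rD^{1/2}.
\end{gather*}
\item[(iii)] For one-by-one processing,
\begin{gather*}
\lim_{N\to\infty}R^*_{N,1}=\sup_{0<\Delta\le C}\frac{\Delta}{F(a+\Delta)}\ge D^{1/2}.
\end{gather*}
\end{enumerate}
Each of the inequalities in (i) and (ii) is an equality if and only if the noise is exponential or reflected exponential. For exponential noise the limit in (iii) is $C/(1-e^{-C/\sqrt D})$, which tends to $D^{1/2}$ as $C\to0$.
\end{theorem}

\begin{proof}[Proof of (i) and (ii)]
The inequalities and their equality cases come from Theorem~\ref{T1} and Lemma~\ref{L2}. We have to find the limits. Assume first that $M\ge3$, or that $M=2$ and $\kappa>0$. In these cases $n\delta_n=(D_MN)^{1/2}$ and $n\delta_n\sim(N/(\kappa\ln N))^{1/2}$ respectively. So we must show that
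\begin{gather}\label{e1}
R^*_{N,M}/(n\delta_n)\to r .
\end{gather}

Put $u_\ell=Mm_\ell$ and $B=MC$. A batch income has density $g(\cdot-u_\ell)$, and each batch given to the worse action costs $\Delta=|u_1-u_2|\le B$. If $u_\ell=u+\delta_nv_\ell$ with known $u$, the regret is $n\delta_nl_n$. By Lemmas~\ref{L3} and~\ref{L4}, the lower limit in \eqref{e1} is at least $r_1^*(A)$ for every $A$, and hence at least $r$.

For the upper bound we reduce the problem to close distributions by successive elimination. Given $k$ batches of one action, let $\hat u$ be the midpoint of the interval on which the likelihood is maximal. The log-likelihood is concave. So $\hat u\ge u+x$ with $x>0$ implies that the likelihood at $u+x$ is at least that at the true value $u$. Markov's inequality for the square root of the likelihood ratio, used on both sides of $u$, gives
\begin{gather}\label{e2}
\Pr(|\hat u-u|\ge x)\le2\big(1-H(x)^2/2\big)^k .
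\end{gather}

Put $x_j=2^j\delta_n$ and $k_j=\lceil n2^{-3j/2}\rceil$. Let $j_1$ be the least integer with $x_{j_1}\ge B$. The function $H$ is continuous and positive away from zero. By \eqref{d3}, on $(0,2B]$ we have $H(x)^2\ge cx^2$ if $M\ge3$, and $H(x)^2\ge cx^2\ln(e+1/x)$ if $M=2$. Also $\ln(e+1/\delta_n)\le(1+j)\ln(e+1/x_j)$. In both cases it follows that
\begin{gather*}
nH(x_j)^2\ge c\,4^j/(1+j),\qquad 0\le j\le j_1 .
\end{gather*}
By \eqref{e2}, an estimate based on $k_j$ batches has error at least $x_j$ with probability at most $c2^{-3j/2}$, where $c$ does not depend on $j$ or $n$.

Fix $j_0\ge0$, and let $n$ be so large that $j_1>j_0$. The strategy runs through the stages $j=j_1,j_1-1,\dots,j_0$. At stage $j$ it gives $k_j$ batches to each action and computes $\hat u_1,\hat u_2$ from these batches only. If $|\hat u_1-\hat u_2|>2x_j$, it commits to the leading action for the remaining time. If stage $j_0$ ends without commitment, a final phase begins. It uses, on new data, an $n$-step strategy whose normalized regret on the square $|u_\ell-\hat u_1|\le5x_{j_0}$, $\ell=1,2$, is at most $r_1^*(5\cdot2^{j_0})+o(1)$. By shift invariance the term $o(1)$ does not depend on $\hat u_1$. The whole procedure is cut off after $n$ batches, which can only decrease its regret.

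Let $i$ be the largest $j\in[j_0,j_1]$ with $\Delta\ge4x_j$, and let $i=j_0$ if there is no such $j$. Then $\Delta<8x_i$. Outside an event of probability at most $c2^{-3i/2}$, every estimate computed at a stage $j\ge i$ has error less than $x_j$. In that case no wrong commitment occurs at these stages. If $\Delta\ge4x_i$, the correct commitment occurs at stage $i$ at the latest. Otherwise $i=j_0$, and the square of the final phase, if that phase is reached, contains $(u_1,u_2)$.

The stages $j\ge i$ and the exceptional event together cost at most
\begin{gather*}
8x_i\Big(\sum_{j=i}^{j_1}k_j+cn2^{-3i/2}\Big)\le cn\delta_n2^{-j_0/2}+16B,
\end{gather*}
because $(j_1-i+1)x_i\le x_{j_1}\le2B$. Since $n\delta_n\to\infty$, we obtain
\begin{gather*}
\limsup R^*_{N,M}/(n\delta_n)\le r_1^*(5\cdot2^{j_0})+c2^{-j_0/2},
\end{gather*}
with $c$ independent of $j_0$. Taking $j_0=0$ shows that $r<\infty$, and letting $j_0\to\infty$ proves \eqref{e1}.

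Finally, compare the parameters $(u_1,u_2)=(0,x)$ and $(0,-x)$, where $0<x\le B$. For any strategy, the total variation distance between the two laws of the process is at most $\sqrt n\,H(2x)$. Adding the two regrets, we get
\begin{gather}\label{e3}
R^*_{N,M}\ge\tfrac12nx\big(1-\sqrt n\,H(2x)\big).
\end{gather}
With $M\ge3$ and $x=\delta_n/2$, this gives $r\ge1/8$. In the remaining case $M=2$, $\kappa=0$, take $x=A(n\ln n)^{-1/2}$. By \eqref{d3}, $\sqrt n\,H(2x)\to0$. Since $A$ is arbitrary, \eqref{e3} shows that the limit in (ii) is infinite.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $a>-\infty$. Define the index of an action as its smallest observed income minus $a$, and as $+\infty$ before its first use. Always apply an action with the largest index. The index of action $\ell$ is never below $m_\ell$. If $\Delta=|m_1-m_2|>0$, the worse action is therefore abandoned for good once one of its noises is less than $a+\Delta$. So the regret is at most $\Delta/F(a+\Delta)$ for every $N$.

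For the lower bound, with $a$ finite or not, we change the measure in the manner of Lai and Robbins \cite{LR}. We may assume that $\liminf R^*_{N,1}<\infty$. Take a subsequence of horizons and strategies whose maximal regrets converge to this lower limit. Fix $\Delta,\eta\in(0,C]$ and an integer $k\ge0$, and put $\theta=(0,-\Delta)$, $\theta'=(0,\eta)$. The regret at $\theta'$ is bounded and is at least $\eta(N-k)\Pr_{\theta'}(n_2\le k)$. Hence $\Pr_{\theta'}(n_2\le k)\to0$.

Let the incomes of both actions be drawn in advance. The event $\{n_2\le k\}$ is determined by the randomization, the incomes of the first action, and the first $k$ incomes of the second. Let $\Omega_k$ be the event that these $k$ incomes all exceed $a+\eta$. On $\Omega_k$ their law under $\theta$ is absolutely continuous with respect to their law under $\theta'$, and its density does not depend on $N$. Therefore $\Pr_\theta(\Omega_k\cap\{n_2\le k\})\to0$, and
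\begin{gather*}
\liminf{\Pr}_\theta(n_2>k)\ge{\Pr}_\theta(\Omega_k)=\big(1-F(a+\Delta+\eta)\big)^k .
\end{gather*}
Summing over $k$ by Fatou's lemma, we get $\liminf R^*_{N,1}\ge\Delta/F(a+\Delta+\eta)$. Now let $\eta\downarrow0$ and take the supremum over $\Delta$.

The supremum is at least the limit as $\Delta\downarrow0$. This limit is $1/f(a+)$, which is at least $D^{1/2}$ by Lemma~\ref{L2}. For exponential noise $F(a+\Delta)=1-e^{-\Delta/\sqrt D}$, and the supremum is attained at $\Delta=C$.
\end{proof}

\section{Comparison with Gaussian and exponential two-armed bandits}\label{comp}

We now take close distributions in the normalization of \cite{KG}. Let $m$ be known, and let $\mu_N$ be the law of
\begin{gather*}
m_\ell=m+(D/N)^{1/2}v_\ell,\qquad \ell=1,2,
\end{gather*}
where $(v_1,v_2)$ has a compactly supported distribution $\rho$. The regret \eqref{a2} then equals $(DN)^{1/2}l_n$. By Lemma~\ref{L3}, the Gaussian bandit with variance $\lambda D$ has Bayesian risk $(r_\lambda(\rho)+o(1))(DN)^{1/2}$. The limiting description in \cite{KG} corresponds to $\lambda=1$.

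\begin{theorem}\label{T3}
In model \eqref{a1}, for every log-concave noise, every $M\ge3$ and every compactly supported $\rho$,
\begin{gather*}
r_{1-2/M}(\rho)\le\lim_{N\to\infty}(DN)^{-1/2}R_{N,M}(\mu_N)=r_{D_M/D}(\rho)\le r_1(\rho).
\end{gather*}
Exponential noise attains the lower bound for all $M$ and $\rho$, and Gaussian noise attains the upper one.
\end{theorem}

\begin{proof}
The batch income is shifted by $(MD/n)^{1/2}v_\ell$, and the shifts form a regular family with information $J_M$. So the limiting variance is $1/(MDJ_M)=D_M/D$. It remains to apply Lemma~\ref{L3} and Theorem~\ref{T1}.
\end{proof}

To see the place of the model of \cite{KG}, let $m>0$ and $D=m^2$. For a known real number $\gamma$, replace \eqref{a1} by
\begin{gather}\label{f1}
\xi=m_\ell+\big(m+\gamma(m_\ell-m)\big)(\zeta-1).
\end{gather}
The coefficient of $\zeta-1$ is positive on the support of $\mu_N$ for large $N$. In all these models the mean income is $m_\ell$, and at $m_\ell=m$ the income is the same variable $m\zeta$. The value $\gamma=1$ gives the model of \cite{KG}, and $\gamma=0$ gives \eqref{a1} with exponential noise.

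\begin{theorem}\label{T4}
Let $\rho$ be compactly supported and give positive mass to both $\{v_1>v_2\}$ and $\{v_1<v_2\}$. In model \eqref{f1}, for every $M\ge3$,
\begin{gather}\label{f2}
\lim_{N\to\infty}(DN)^{-1/2}R_{N,M}(\mu_N)=r_\lambda(\rho)>0,\qquad
\frac1\lambda=1+\frac{2(1-\gamma)^2}{M-2}.
\end{gather}
The ratio $R_{N,M}(\mu_N)/R_{N,1}(\mu_N)$ tends to $1$ if $\gamma=1$, and to infinity for every $\gamma\ne1$.
\end{theorem}

\begin{proof}
Put $w=m_\ell-m$. The batch income is $M(1-\gamma)w+(m+\gamma w)\Gamma$, with $\Gamma$ as in \eqref{c5}. For $M\ge3$ the square root $q$ of the density of $\Gamma$ is absolutely continuous, and both $q'$ and $xq'$ belong to $L^2$. So the family is regular, and its score at $w=0$ is
\begin{gather*}
\frac1m\Big(M(1-\gamma)\Big(1-\frac{M-1}{\Gamma}\Big)+\gamma(\Gamma-M)\Big).
\end{gather*}
The variables $1-(M-1)/\Gamma$ and $\Gamma-M$ have mean zero, variances $1/(M-2)$ and $M$, and covariance $1$. Hence the information is $M/(\lambda D)$, and Lemma~\ref{L3} gives the limit in \eqref{f2}.

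To see that the limit is positive, choose $\eta>0$ such that both $\{v_1-v_2\ge\eta\}$ and $\{v_2-v_1\ge\eta\}$ have positive mass. Take a point $v$ in the first set and a point $v'$ in the second. In the Gaussian problem, the sum of the normalized regrets at $v$ and $v'$ is at least $\eta(1-t)$. Here $t$ is the total variation distance between the normal laws on the plane with means $v,v'$ and independent coordinates of variance $\lambda$. It is bounded away from $1$ on the support of $\rho$. Averaging over $v$ and $v'$ gives $r_\lambda(\rho)>0$.

If $\gamma=1$, a single income $(m+w)\zeta$ also forms a regular family, with information $1/D$. So $(DN)^{-1/2}R_{N,1}(\mu_N)\to r_1(\rho)$, and the ratio tends to $1$.

Let $\gamma\ne1$. The least of $k$ single incomes of one action has the law of $(1-\gamma)w+(m+\gamma w)\zeta/k$. After division by $1-\gamma$, it estimates $w$ with mean absolute error $O(1/k)$. Apply each action $k=\lceil N^{3/4}\rceil$ times, and then keep the one with the larger estimate. If this choice is wrong, then $|m_1-m_2|$ is at most the sum of the two absolute errors. Therefore
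\begin{gather*}
R_{N,1}(\mu_N)=O(kN^{-1/2}+N/k)=O(N^{1/4}),
\end{gather*}
and the ratio tends to infinity.
\end{proof}

For $\gamma\notin[0,2]$, formula \eqref{f2} gives $\lambda<1-2/M$. So the bound $1-2/M$ for the limiting variance, proved for additive noise, does not extend to an arbitrary dependence of the spread on the mean.

Thus the two parts of the conclusion of \cite{KG} have different ranges of validity. The Gaussian description of batches of fixed size $M\ge3$ gives the asymptotic minimax risk to within the factor $(1-2/M)^{1/2}$ for every additive log-concave noise, and this factor cannot be improved. The equivalence of such batches with one-by-one processing fails in every exponential model \eqref{f1} except the one considered in \cite{KG}.

\end{document}
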